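# What baselines cannot fix: The exact exploration threshold of natural policy gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic natural policy gradient can converge to a suboptimal arm of a bandit. Chung, Thomas, Machado and Le Roux (2020) proposed two remedies: choose a better baseline, or sample every arm with probability at least $\epsilon_t$, where $t\epsilon_t^2\to\infty$. We determine the limits of both for noisy rewards and a constant stepsize. On-policy, no baseline computed from the data gives almost sure convergence on all bandits. Off-policy, either every bounded baseline gives this guarantee or no bounded data-driven baseline does. A series test, with its boundary at $\epsilon_t\asymp(\log\log t)/t$, decides which case holds. On the boundary we find the exact constant required by the best bounded baseline. It is attained by a baseline read from the policy's own parameters, while the minimum-variance baseline can need arbitrarily many times more exploration.

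## 1 Introduction

In a $K$-armed bandit, an agent repeatedly draws an arm and observes a random reward. Natural policy gradient (NPG) keeps a softmax policy $\pi_t$ over the arms and moves its parameters along an unbiased estimate of the mean rewards. Subtracting a baseline from the observed reward leaves the expected update unchanged.

Chung et al. (2020) showed that the baseline can nevertheless decide whether NPG converges. On a deterministic three-armed bandit, the minimum-variance baseline fails with positive probability. A *gap baseline*, placed between the two best rewards, succeeds almost surely. Their Proposition 3 adds that every bounded baseline gives convergence in probability if each arm is sampled with probability at least $\epsilon_t$ and $t\epsilon_t^2\to\infty$.

Later work developed the first remedy. For deterministic rewards, Mei et al. (2021) established a trade-off between almost sure convergence and rates faster than $1/t$ in the absence of oracle information. Mei et al. (2022) proved that the value baseline gives almost sure convergence at rate $O(1/t)$. Their stepsize is constant when mean rewards are observed exactly. With noisy rewards, it depends on the true means and on the probability of the drawn arm.

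This leaves two questions about the original algorithm. Can a good baseline be learned from noisy rewards? If not, how much exploration is necessary?

#### Contributions

We show that **on-policy NPG can converge only by abandoning every other arm after finitely many draws**. Consequently no learned baseline gives almost sure convergence on all bandits, at any rate.

We then give **a necessary and sufficient condition on the exploration schedule**:

$$\sum_{t\ge1}\frac1t\,e^{-c\,t\epsilon_t}<\infty\qquad\text{for every }c>0.\tag{1}$$

It holds when $t\epsilon_t/\log\log t\to\infty$ and fails when $t\epsilon_t=O(\log\log t)$. Every nonincreasing schedule falls into one of three cases.

| Schedule | Learned baselines that converge almost surely on all bandits |
|---|---|
| $\sum_t\epsilon_t<\infty$, including on-policy | None |
| $\sum_t\epsilon_t=\infty$, but (1) fails | Some unbounded ones, no bounded one |
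| (1) holds | All bounded ones |

For convergence in probability with all bounded baselines, the exact replacement for $t\epsilon_t^2\to\infty$ is $t\epsilon_t\to\infty$.

Finally, for $\epsilon_t=\lambda(\log\log t)/t$, we compute **the critical value of $\lambda$ over all bounded baselines** on each noisy bandit. The critical value for the minimum-variance baseline is always strictly larger, and the ratio is unbounded.

## 2 Baselines, noise & exploration schedules

There are $K\ge2$ arms. Arm $a$ has reward law $\nu_a$ on $[0,1]$ and mean $r_a$. The best arm is unique, and in the analysis we label it $1$ and write $\Delta_j=r_1-r_j$. A bandit is **noisy** if every suboptimal arm returns more than $r_1$ with positive probability. Bernoulli bandits with means in $(0,1)$ are noisy.

Fix a stepsize $\alpha>0$, an initial vector $\theta_1\in\mathbb R^K$, and a deterministic nonincreasing schedule $\epsilon_t\in[0,1/K]$. Let $\pi_t=\operatorname{softmax}(\theta_t)$. As in EXP3 (Auer et al., 2002b), the agent draws $A_t$ from

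$$\mu_t(a)=(1-K\epsilon_t)\pi_t(a)+\epsilon_t .$$

It observes $R_t\sim\nu_{A_t}$ and updates

$$\theta_{t+1}=\theta_t+\alpha g_t,\qquad g_t(a)=b_t(a)+\mathbf 1\{A_t=a\}\frac{R_t-b_t(a)}{\mu_t(a)}.\tag{2}$$

On-policy sampling is the case $\epsilon_t=0$.

The baseline $b_t\in\mathbb R^K$ is chosen before $A_t$ is drawn. It may depend on the whole past, on private randomness, and on the bandit itself. We call it:

- **scalar** if its coordinates are always equal;
- **bounded** if $|b_t(a)|\le B$ for a deterministic constant $B$;
- **learned** if it uses the bandit only through the observed rewards;
- **consistent** if, on every $K$-armed bandit, the probability of the best arm tends to one almost surely.

*Throughout, every baseline is assumed to be scalar or bounded.*

A scalar baseline gives the update of Chung et al., up to a common shift of the logits. We allow vectors so that the lower bounds also cover action-dependent baselines. In that case $g_t$ is the doubly robust estimator of Robins et al. (1994).

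The minimum-variance baseline is $b_t=r$. With two arms, a vector baseline acts on the policy exactly as the scalar $\mu_t(2)b_t(1)+\mu_t(1)b_t(2)$ does. For $r=(1,0)$ and on-policy sampling, $b_t=r$ therefore gives the minimum-variance baseline $1-\pi_t(1)$ of Chung et al. Appendix A checks both facts.

## 3 On-policy sampling with noisy rewards

### 3.1 Convergence requires commitment

One might hope for a baseline that lets the policy converge while it keeps testing the other arms. With noisy rewards, no such baseline exists.

**Theorem 1.** *Suppose $\sum_t\epsilon_t<\infty$ and the bandit is noisy. For every baseline, almost surely, either $A_t=1$ for all large $t$ or $\liminf_t\pi_t(1)=0$.*

Proofs are in the appendix. For intuition, suppose $\pi_t(1)$ is near one. If the baseline is below some possible rewards of arm $j$, one lucky draw raises that arm's logit by order $1/\pi_t(j)$. This far exceeds its deficit, which is about $\log(1/\pi_t(j))$. If the baseline is above $r_1$, draws of the best arm erode its lead on average.

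On a noisy bandit, every value of the baseline has one of these defects. Alternating between them does not help. A lead lost under a high baseline must be rebuilt under a low one, at a risk comparable to the exploration gained.

### 3.2 Good baselines cannot be learned

Finitely many rewards cannot establish that a Bernoulli arm is suboptimal. A change of measure thus turns Theorem 1 into an impossibility result.

**Corollary 1.** *Suppose $\sum_t\epsilon_t<\infty$ and fix a learned baseline. Let $r,r'\in(0,1)^K$ be Bernoulli bandits with $r_1=r_1'$, where arm $1$ is best for $r$ and suboptimal for $r'$. Then either $\liminf_t\pi_t(1)=0$ almost surely under $r$, or $\pi_t(1)\to1$ with positive probability under $r'$. In particular, no learned baseline is consistent.*

The restriction to learned baselines is necessary. An exact gap baseline still works under noise, by committing to the right arm.

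**Proposition 1.** *For $K=2$, on-policy NPG with a constant scalar baseline $b\in(r_2,r_1)$ satisfies $\pi_t(1)\to1$ almost surely.*

## 4 Off-policy sampling

### 4.1 Exact conditions for convergence

Forced exploration eventually makes NPG consistent, and it does so for all bounded baselines at once.

**Theorem 2.** *The following are equivalent:*

1. *Some bounded learned baseline is consistent.*
2. *Every bounded baseline is consistent.*
3. *The schedule satisfies (1).*

*If (1) fails and $\sum_t\epsilon_t=\infty$, there is a Bernoulli bandit on which every bounded baseline, learned or not, has $\liminf_t\pi_t(1)=0$ almost surely. If in addition $t\epsilon_t$ is bounded, this happens on every noisy bandit.*

Condition (1) is the form that Prokhorov's (1959) series for the strong law takes here. Its sufficiency follows from a standard martingale argument and holds for any behaviour policy with $\min_a\mu_t(a)\ge\epsilon_t$. The new direction is necessity, where the baseline may react to the entire trajectory.

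Theorem 2 also shows that a little exploration can be worse than none. On a noisy two-armed bandit, a gap baseline converges with probability one when $\epsilon_t=0$. It converges with probability zero when $\epsilon_t\sim c/t$, for any $c>0$, although this is the classical schedule for $\epsilon$-greedy (Auer et al., 2002a).

The next result gives the sharp form of Proposition 3 of Chung et al.

**Proposition 2.** *Convergence in probability holds for all bandits and all bounded baselines if and only if $t\epsilon_t\to\infty$.*

### 4.2 Minimizing variance wastes exploration

On the boundary of (1), the baseline matters again. For a suboptimal arm of a noisy bandit, let

$$M_j(v)=\mathbb E_{R\sim\nu_j}\,e^{v(R-r_j)}.$$

For $0<z\le\Delta_j$, let $v_j^*(z)$ and $v_j^{\rm mv}(z)$ be the unique positive solutions of

$$\log M_j(v)=vz\qquad\text{and}\qquad M_j(v)-1=vz,$$

respectively. Define

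$$\lambda^*=\max_{j\ne1}\Big(\int_0^{\Delta_j}v_j^*(z)\,dz\Big)^{-1},\qquad \lambda^{\rm mv}=\max_{j\ne1}\Big(\int_0^{\Delta_j}v_j^{\rm mv}(z)\,dz\Big)^{-1}.$$

The vector $q_t=\theta_t/(\alpha t)$ is the algorithm's implicit estimate of $r$. We call $q_t$, with each coordinate clipped to $[0,1]$, the **running baseline**.

**Theorem 3.** *Consider a noisy bandit, and let $\epsilon_t=\lambda(\log\log t)/t$ for all large $t$, where $\lambda>0$.*

1. *If $\lambda<\lambda^*$, every bounded baseline has $\liminf_t\pi_t(1)=0$ almost surely.*
2. *If $\lambda>\lambda^*$, the running baseline has $\pi_t(1)\to1$ almost surely.*
3. *The minimum-variance baseline has $\pi_t(1)\to1$ almost surely if $\lambda>\lambda^{\rm mv}$, and $\liminf_t\pi_t(1)=0$ almost surely if $\lambda<\lambda^{\rm mv}$.*
4. *We always have $\lambda^*<\lambda^{\rm mv}$. The ratio $\lambda^{\rm mv}/\lambda^*$ is unbounded over two-armed Bernoulli bandits.*

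For $\lambda^*<\lambda<\lambda^{\rm mv}$, NPG therefore fails almost surely when the true means are its baseline, and succeeds almost surely with its own estimates of them.

Failure occurs when $q_t(j)$ climbs from $r_j$ to $r_1$. Under the minimum-variance baseline, drawing arm $j$ unusually often makes this climb easier. The running baseline rises into the gap $(r_j,r_1)$ as the climb develops, so additional draws tend to pull the estimate back. It acts as a gap baseline just when one is needed.

Estimated propensities are known to outperform true ones in causal inference (Hirano et al., 2003). That gain comes from lower variance. The gain here comes from thinner tails, at the price of a larger variance in each update.

### 4.3 Ways around the lower bounds

Boundedness cannot be removed from Theorem 2, and summability cannot be weakened in Corollary 1.

**Proposition 3.** *If $\sum_t\epsilon_t=\infty$, some learned scalar baseline is consistent.*

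The construction uses enormous negative baselines to lock in the empirically best arm. Its purpose is to show sharpness.

One can also change the update. Vanilla policy gradient converges almost surely at every constant stepsize (Mei et al., 2024). In the multi-environment model of Liu et al. (2026), the baselines they compare change its path but not its limit. Damping the draws of unlikely arms, as in Mei et al. (2022) or the adaptive weights of Hadad et al. (2021), also falls outside (2).

## 5 Conclusion

With noisy rewards and a constant stepsize, the two remedies of Chung et al. are not interchangeable. Whether a bounded learned baseline is consistent depends only on the exploration schedule. At the critical scale the baseline sets the constant, and minimizing variance gives the wrong one.

These results concern one sample per update and preset schedules. Theorems 1–3 are about almost sure behaviour and do not exclude weaker guarantees for particular baselines. For $K>2$, the running baseline is action-dependent, and we do not know whether a scalar baseline attains $\lambda^*$.

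# Appendix

## Organization of the appendix

Appendix A collects notation and tools. Appendix B proves the results of Section 3. Appendix C proves Theorem 2 and Propositions 2 and 3. Appendix D proves Theorem 3.

## A Notation and tools

Let $\mathcal F_t$ contain everything determined before $A_t$ is drawn, and let $\mathbb E_t,\mathbb P_t$ denote conditioning on it. Unless specified otherwise, $c$ and $C$ are positive deterministic constants that do not depend on $t$ and may change between occurrences.

Write $L_t=t\epsilon_t$ and $\mathcal E=\{\pi_t(1)\to1\}$. For a fixed suboptimal arm $j$, write $M=M_j$ and

$$W_t=\frac{\pi_t(j)}{\pi_t(1)},\qquad Y_t=g_t(j)-r_j,\qquad z_t=q_t(j)-r_j .$$

We have $\mu_t(a)\ge\min\{\pi_t(a),1/K\}$ and $\epsilon_t\le\mu_t(j)\le W_t+\epsilon_t$.

By (2),

$$\frac1\alpha\log\frac{W_{t+1}}{W_t}=\begin{cases}(\beta_t-R_t)/\mu_t(1),&A_t=1,\\ (R_t-\beta_t')/\mu_t(j),&A_t=j,\\ b_t(j)-b_t(1),&\text{otherwise},\end{cases}\tag{3}$$

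where

$$\beta_t=b_t(j)+(1-\mu_t(1))(b_t(1)-b_t(j)),\qquad \beta_t'=b_t(j)+\mu_t(j)(b_t(1)-b_t(j)).$$

Thus

$$\beta_t'-\beta_t=(1-\mu_t(1)-\mu_t(j))(b_t(j)-b_t(1)).\tag{4}$$

For $K=2$ this vanishes, which gives the equivalent scalar baseline stated in Section 2.

For every arm $a$,

$$g_t(a)-r_a=\mathbf 1\{A_t=a\}\frac{R_t-r_a}{\mu_t(a)}+(b_t(a)-r_a)\Big(1-\frac{\mathbf 1\{A_t=a\}}{\mu_t(a)}\Big).\tag{5}$$

Given $\mathcal F_t$, the second term is a centred function of $A_t$, and the first has mean zero given $A_t$. The two vectors are uncorrelated, so $b_t=r$ minimizes the conditional covariance of $g_t$.

For a bounded baseline and a positive schedule,

$$\mathbb E_tY_t=0,\qquad |Y_t|\le C/\epsilon_t,\qquad \mathbb E_tY_t^2\le C/\epsilon_t,\qquad \mathbb Ez_t^2\le C/L_t.\tag{6}$$

The last bound uses $tz_t=z_1+\sum_{s<t}Y_s$ and monotonicity of the schedule. The same bounds hold for arm $1$.

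For a bounded baseline, we also have

$$\limsup_t z_t\le\Delta_j\quad\text{almost surely on }\mathcal E.\tag{7}$$

Indeed, the strong law for the bounded martingale differences $(g_t(1)-r_1)\mathbf 1\{\mu_t(1)\ge1/(2K)\}$ gives $q_t(1)\to r_1$ on $\mathcal E$. On that event, $q_t(j)<q_t(1)$ eventually.

We use three classical results.

- **Conditional Borel–Cantelli.** For events $D_t\in\mathcal F_{t+1}$, almost surely, infinitely many occur if and only if $\sum_t\mathbb P_t(D_t)=\infty$.
- **Robbins and Siegmund (1971).** Suppose $Z_t,\xi_t,\zeta_t\ge0$ are adapted and $\mathbb E_tZ_{t+1}\le Z_t+\xi_t-\zeta_t$. Almost surely on $\{\sum\xi_t<\infty\}$, the sequence $Z_t$ converges and $\sum\zeta_t<\infty$.
- **Freedman (1975).** Suppose a martingale $S_t$ starts at zero, has increments bounded by $u$ in absolute value, and has total conditional variance at most $\sigma^2$ up to time $T$. Then $\mathbb P(\max_{t\le T}|S_t|\ge x)\le2\exp(-x^2/(2\sigma^2+2ux))$.

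**Lemma 1.** *Let $V_t\in[0,C]$ and $\xi_t,\zeta_t\ge0$ be adapted. Suppose $\mathbb E_tV_{t+1}-V_t\ge\zeta_t-\xi_t$ on events $\Gamma_t\in\mathcal F_t$. Then $\sum\zeta_t<\infty$ almost surely on the event that $\sum\xi_t<\infty$ and $\Gamma_t$ holds eventually.*

*Proof.* Apply Robbins–Siegmund to $C-V_t$, with $\zeta_t\mathbf 1_{\Gamma_t}$ and $\xi_t+C\mathbf 1_{\Gamma_t^c}$. ∎

**Lemma 2.** *Let $U_t\ge0$ be random, and let $a_t\ge0$ be deterministic with $\sum a_t=\infty$. Suppose that for each $\rho>0$ there is $c>0$ such that $\mathbb P(U_t\ge ca_t)\ge1-\rho$ for all large $t$. Then $\sum U_t=\infty$ almost surely.*

*Proof.* Let $F=\{\sum U_t\le m\}$. We have $\sum_t\mathbb E[U_t\mathbf 1_F]\le m$, while $\mathbb E[U_t\mathbf 1_F]\ge ca_t(\mathbb P(F)-\rho)$ for large $t$. Hence $\mathbb P(F)\le\rho$ for all $m$ and $\rho$. ∎

The next lemma limits how thin any baseline can make the tail of the update.

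**Lemma 3.** *For every baseline and every $s\ge0$,*

$$\log\mathbb E_te^{sY_t}\ge\mu_t(j)\log M(s/\mu_t(j))\ge0 .$$

*Proof.* Let $d(A_t)$ be the second term of (5) for $a=j$. Averaging $e^{sY_t}$ over the reward gives

$$\exp\big(s\,d(A_t)+\mathbf 1\{A_t=j\}\log M(s/\mu_t(j))\big).$$

Apply Jensen's inequality over $A_t$, and use $\mathbb E_td(A_t)=0$ and $M\ge1$. ∎

## B On-policy theory

### B.1 Commitment or oscillation

In this subsection the bandit is noisy. Fix $j\ne1$ and $\eta>0$ with $\nu_j([r_1+3\eta,1])>0$. The next two lemmas also apply to nonsummable schedules.

**Lemma 4.** *Suppose $\epsilon_t\to0$. For every baseline and every $\rho\in(0,1]$,*

$$\sum_tW_t\mathbf 1\{W_t>\rho\epsilon_t\}<\infty\quad\text{almost surely on }\mathcal E.$$

*Proof.* Let $\Gamma_t=\{\pi_t(1)\ge1-\delta,\ K\epsilon_t\le\delta\}$, where $\delta>0$ is small enough for the inequalities below. On $\mathcal E$, this event holds eventually. On $\Gamma_t$,

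$$\mu_t(1)\ge1-2\delta\ge\tfrac12,\qquad W_t\le2\delta,\qquad \mu_t(j)\ge W_t/2 .$$

Also $|\beta_t'-\beta_t|\le\eta$ by (4), because the baseline is scalar or bounded. Call round $t$ *low* if $\beta_t\le r_1+\eta$, and *high* otherwise.

*Low rounds.* Suppose $\Gamma_t$ holds, the round is low, and $W_t>\rho\epsilon_t$. Then $\beta_t'\le r_1+2\eta$ and $\mu_t(j)\le2W_t/\rho$. With conditional probability at least $cW_t$, arm $j$ is drawn and returns at least $r_1+3\eta$. In that case (3) gives

$$W_{t+1}\ge W_t\exp\big(\alpha\eta\rho/(2W_t)\big)\ge1 .$$

On $\mathcal E$ this happens finitely often. By Borel–Cantelli,

$$\xi_t:=W_t\mathbf 1\{t\text{ low},\ W_t>\rho\epsilon_t\}$$

is summable on $\mathcal E$.

*High rounds.* Suppose $\Gamma_t$ holds and the round is high. If arm $1$ is drawn, then

$$W_{t+1}\ge W_t\exp\big(\alpha(r_1+\eta-R_t)/\mu_t(1)\big).$$

The right side is at most $2\delta e^{2\alpha}\le1$. Jensen's inequality therefore gives

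$$\mathbb E_t\min\{W_{t+1},1\}\ge(1-2\delta)e^{\alpha\eta}W_t\ge(1+c)W_t .$$

*Combining the two.* Set $V_t=(\min\{W_t,1\}-\rho\epsilon_t)^+$. If $W_t\le\rho\epsilon_t$, then $V_t=0$ and its drift is nonnegative. Otherwise, on $\Gamma_t$, monotonicity of the schedule gives

$$V_{t+1}-V_t\ge\min\{W_{t+1},1\}-W_t\ge-W_t .$$

Hence, on $\Gamma_t$,

$$\mathbb E_tV_{t+1}-V_t\ge cW_t\mathbf 1\{t\text{ high},\ W_t>\rho\epsilon_t\}-\xi_t .$$

Lemma 1 shows that the sum over high rounds is also finite on $\mathcal E$. ∎

**Lemma 5.** *For every schedule and baseline, almost surely, either $\mathcal E$ holds or $\liminf_t\pi_t(1)=0$.*

*Proof.* Fix $\rho\in(0,1/K)$, and suppose $\pi_t(1)\ge\rho$ and $W_t\ge\rho$. Then $\mu_t(1),\mu_t(j)\ge\rho^2$. We claim that $W_{t+1}\ge e^{\alpha\eta}W_t$ with conditional probability at least some $p=p(\rho)>0$. This follows from (3) in three cases.

- If $\beta_t\ge r_1+\eta$, it suffices to draw arm $1$ with reward at most $r_1$.
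- If $\beta_t'\le r_1+2\eta$, it suffices to draw arm $j$ with reward at least $r_1+3\eta$.
- Otherwise $\beta_t'-\beta_t>\eta$, so the baseline is not scalar and must be bounded. By (4), $b_t(j)-b_t(1)>\eta$, and the remaining arms have total probability at least $\eta/(2B)$. It suffices to draw one of them.

Choose $n$ with $\rho e^{n\alpha\eta}>1/\rho$. Whenever $\pi_t(j)\ge\rho$, the claim gives conditional probability at least $p^n$ that $\pi_s(1)<\rho$ for some $s\in[t,t+n]$.

Apply Borel–Cantelli along each residue class modulo $n$. If $\pi_t(j)\ge\rho$ infinitely often, then $\pi_t(1)<\rho$ infinitely often. Taking all small rational $\rho$ shows that $\liminf\pi_t(1)>0$ forces $\pi_t(j)\to0$ for every $j\ne1$. ∎

**Proof of Theorem 1.** We have $\mu_t(j)\le W_t\mathbf 1\{W_t>\epsilon_t\}+2\epsilon_t$. By Lemma 4 this is summable on $\mathcal E$, so each suboptimal arm is drawn finitely often there. Outside $\mathcal E$, apply Lemma 5. ∎

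**Proof of Corollary 1.** If the first alternative fails, Lemma 5 gives $\mathbb P_r(\mathcal E)>0$. By Theorem 1, for some $n$ the event

$$F=\mathcal E\cap\{A_t=1\text{ for all }t\ge n\}$$

has positive probability under $r$.

Generate each arm's sequence of rewards in advance. The event $F$ is determined by the algorithm's randomness, the rewards of arm $1$, and the first $n$ rewards of each other arm. The joint laws of these variables under $r$ and $r'$ are mutually absolutely continuous. Hence $\mathbb P_{r'}(F)>0$. ∎

### B.2 Gap baselines under noise

**Proof of Proposition 1.** If $W_t\le m$, then with probability bounded below in terms of $m$, arm $1$ is drawn with reward at least $r_1$. This multiplies $W_t$ by at most $e^{-\alpha(r_1-b)}$. The block argument of Lemma 5 shows that, almost surely, either $\liminf W_t=0$ or $W_t\to\infty$.

To exclude the latter, let $V_t=\min\{1/W_t,1\}$. For large $W_t$, considering only draws of arm $2$ and applying Jensen's inequality gives

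$$\mathbb E_tV_{t+1}\ge\pi_t(2)e^{\alpha(b-r_2)}V_t\ge(1+c)V_t .$$

On $\{W_t\to\infty\}$, Lemma 1 gives $\sum1/W_t<\infty$, so arm $1$ is drawn finitely often. The increments of $\log W_t$ then eventually equal

$$\alpha\mathbf 1\{A_t=2,\ \pi_t(2)\ge\tfrac12\}\,(R_t-b)/\pi_t(2).$$

These variables are bounded, and their conditional mean is eventually $\alpha(r_2-b)<0$. The martingale strong law contradicts $W_t\to\infty$.

Finally, choose $s\in(0,1)$ with $\mathbb E_{R\sim\nu_1}e^{-s\alpha(R-b)}<1$. For $W_t$ below a small constant $w$,

$$\mathbb E_t\min\{W_{t+1},w\}^s\le(1-c)W_t^s+W_t\le W_t^s .$$

Thus $\min\{W_t,w\}^s$ is a nonnegative supermartingale. It converges, and its limit is zero because $\liminf W_t=0$. ∎

## C Off-policy theory

### C.1 Almost sure convergence

**Lemma 6.** *Consider a noisy bandit and a bounded baseline, and suppose $\epsilon_t\to0$. Let $d>\Delta_j$ and $v>0$ satisfy $\log M(v)>vd$. If*

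$$\sum_t\epsilon_te^{-3vdL_t}=\infty,$$

*then $\liminf_t\pi_t(1)=0$ almost surely.*

*Proof.* The hypothesis and monotonicity imply $\epsilon_t>0$ for all $t$. Let $X_t=t(d-z_t)$, so that $X_{t+1}-X_t=d-Y_t$. By (7), the event $\Gamma_t=\{X_t\ge0\}$ holds eventually on $\mathcal E$. For $t\ge2$, put

$$U_t=e^{-2v\epsilon_tX_t},\qquad V_t=\min\{e^{-2v\epsilon_{t-1}X_t},C_0\}.$$

By (6), we can choose $C_0\ge1$ so large that on $\Gamma_t$,

$$V_t\le U_t\le1,\qquad V_{t+1}=U_te^{2v\epsilon_t(Y_t-d)}.$$

If $W_t\le\epsilon_t$, then $\mu_t(j)\le2\epsilon_t$. Since $\log M(u)/u$ increases with $u>0$, Lemma 3 gives

$$\mathbb E_te^{2v\epsilon_t(Y_t-d)}\ge1+2\epsilon_t(\log M(v)-vd).$$

In every round, this expectation is at least $1-2vd\epsilon_t$. Consequently, on $\Gamma_t$,

$$\mathbb E_tV_{t+1}-V_t\ge c\epsilon_tU_t-CW_t\mathbf 1\{W_t>\epsilon_t\}.$$

Lemmas 1 and 4 imply that $\sum\epsilon_tU_t<\infty$ on $\mathcal E$.

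On the other hand, (6) and Chebyshev's inequality give $\epsilon_tX_t\le dL_t+C_\rho\sqrt{L_t}$ with probability at least $1-\rho$. On that event, $U_t\ge c_\rho e^{-3vdL_t}$. Lemma 2 gives $\sum\epsilon_tU_t=\infty$ almost surely. Hence $\mathbb P(\mathcal E)=0$, and Lemma 5 completes the proof. ∎

**Proof of Theorem 2.**

*Statement 3 implies statement 2.* Condition (1) and monotonicity imply that the schedule is positive. By (6) and Freedman's inequality, for every arm $a$ and every $\delta>0$,

$$\mathbb P\Big(\max_{t\le T}\Big|\sum_{s\le t}(g_s(a)-r_a)\Big|\ge\delta T\Big)\le2e^{-c_\delta L_T}.$$

For $T\le t<2T$ we have $L_t\le2L_T$, so

$$e^{-c_\delta L_T}\le2\sum_{T\le t<2T}t^{-1}e^{-c_\delta L_t/2}.$$

By (1), the probabilities are summable along $T=2^k$. Hence $q_t\to r$ and $\pi_t(1)\to1$ almost surely. The only property of the behaviour policy used here is $\mu_t(a)\ge\epsilon_t$.

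*Statement 2 implies statement 1.* Take $b_t=0$.

*Statement 1 implies statement 3.* Suppose the series in (1) diverges for some $c>0$. Then $\epsilon_t\to0$. If $\sum\epsilon_t<\infty$, Corollary 1 applies. Assume therefore that $\sum\epsilon_t=\infty$. We claim that

$$\sum_t\epsilon_te^{-cL_t}=\infty.\tag{8}$$

Otherwise $\sum\epsilon_t\mathbf 1\{L_t\le2\}<\infty$, so $L_t>2$ infinitely often. Since $L_{t+1}-L_t\le\epsilon_t$, each passage of $L_t$ from below $1$ to above $2$ contributes at least $1$ to this finite sum. Thus $L_t\ge1$ eventually. Then $1/t\le\epsilon_t$ eventually, and the series in (1) converges. This contradiction proves (8).

Take Bernoulli arms with $r_1=\frac12+\Delta$ and all other means $\frac12$, where $0<\Delta\le\min\{1/20,c/6\}$. Since $\log M(1)=\log\cosh(1/2)>1/10$, Lemma 6 applies with $v=1$ and $d=2\Delta$. Every bounded baseline fails almost surely on this bandit.

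For the last assertion, on any noisy bandit,

$$\lim_{v\to\infty}\frac{\log M(v)}v=\max\operatorname{supp}\nu_j-r_j>\Delta_j .$$

Suitable $v$ and $d$ therefore exist. If $L_t$ is bounded and $\sum\epsilon_t=\infty$, the series in Lemma 6 diverges. ∎

### C.2 Convergence in probability

**Proof of Proposition 2.** If $L_t\to\infty$, then (6) gives $q_t\to r$ in probability, and hence $\pi_t(1)\to1$ in probability.

Conversely, suppose $L_s\le D$ for infinitely many $s$, so that $\epsilon_t\to0$. Use the scalar baseline $-1$ on any bandit, and assume for contradiction that $\pi_t(1)\to1$ in probability. After removing the common shift, only the drawn logit changes. It rises by an amount between $\alpha/\mu_t(A_t)$ and $2\alpha/\mu_t(A_t)$.

Each draw of an arm multiplies the odds against it by at most $e^{-\alpha}$. Thus, if $\pi_t(j)\ge\rho$ and $K\epsilon_t\le1/2$,

$$\mathbb P_t(A_t=\dots=A_{T-1}=j)\ge c_\rho\exp\Big(-2K\sum_{u=t}^{T-1}\epsilon_u\Big),\tag{9}$$

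and $\pi_T(j)\ge\rho$ on this event. If $\sum\epsilon_t<\infty$, arm $2$ is therefore drawn forever with positive probability, a contradiction.

Otherwise, take a large $s$ with $L_s\le D$ and fix an integer $N>20D$. Starting at $s$, form $N$ consecutive blocks of rounds, each with $\sum\epsilon_t\in[1/64,1/32]$. Let $T$ be the first round after them. Write $G_t=\theta_t(1)-\theta_t(2)$ and $W_t=e^{-G_t}$. Fix a small $\delta>0$ and consider three events.

- The event $H$ that $\pi_t(1)\ge1-\delta$ throughout $[s,T]$. Applying (9) at the first violation gives $\mathbb P(H^c)\le C\,\mathbb P(\pi_T(1)\le1-\delta/K)$, which tends to zero as $s\to\infty$.
- The event $G_s\le5\alpha s$. The increase of the first logit is nonnegative with mean at most $2\alpha s$, and the second logit never decreases. By Markov's inequality, this event has probability at least $1/2$ for large $s$.
- The event that every block contains a draw of arm $2$. Given $\mathcal F_s$, it has probability at least $(1-e^{-1/64})^N$.

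For large $s$, all three occur together with positive probability. On their intersection, choose one draw $t_i$ of arm $2$ in each block, and put $t_0=s-1$.

We must have $W_{t_i}\le\epsilon_{t_i}$. Otherwise $W_{t_i+1}\ge W_{t_i}e^{\alpha/(2W_{t_i})}\ge1$ for small $\delta$, contrary to $H$. So round $t_i$ lowers $G$ by at least $\alpha/(2\epsilon_{t_i})$.

On $H$, each round raises $G$ by at most $4\alpha$. Monotonicity of the schedule gives $t_i-t_{i-1}\le1/(16\epsilon_{t_i})$. Over the rounds in $(t_{i-1},t_i]$, the net fall of $G$ is therefore at least

$$\frac{\alpha}{4\epsilon_{t_i}}\ge\frac{\alpha s}{4D}.$$

Summing gives $G_{t_N+1}<0$, which contradicts $H$. ∎

### C.3 Unbounded baselines

**Proof of Proposition 3.** If $\inf\epsilon_t>0$, use Theorem 2. Otherwise choose integers $h(t)>t$ with $\epsilon_{h(t)}\le2^{-t}$.

The *lead* of an arm is its logit minus the largest other logit. Let $\hat a_t$ be an arm with the largest empirical mean, with a fixed convention for ties and unsampled arms. Call round $t$ *safe* if $\hat a_t$ leads by at least $t+\alpha/\epsilon_t$.

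In a safe round, use baseline zero, so that every lead changes by at most $\alpha/\epsilon_t$. In an unsafe round, use a scalar baseline so negative that whichever arm is drawn then leads by at least

$$h(t)+\alpha\sum_{t<u\le h(t)}1/\epsilon_u .$$

Every arm is drawn infinitely often, so $\hat a_t=1$ eventually. If there are finitely many unsafe rounds, convergence follows. Assume there are infinitely many.

Call an unsafe round $s$ a *renewal* if the preceding unsafe round $t$ drew arm $1$ and $\hat a_u=1$ throughout $[t,s]$. The construction forces $s>h(t)$. Round $s-1$ is therefore safe, so arm $1$ leads by at least $s-1$ in round $s$. Hence

$$\mathbb P_s(A_s\ne1)\le K(\epsilon_s+e^{-(s-1)})\le2K\,2^{-t}.$$

Distinct renewals have distinct $t$. By Borel–Cantelli, all but finitely many renewals draw arm $1$.

A late unsafe round that draws another arm is immediately followed by an unsafe round. Since arm $1$ is drawn infinitely often, arbitrarily late unsafe rounds must draw it. After a sufficiently late such round, every unsafe round is a renewal and draws arm $1$. Its lead in each later round $u$ is at least $u-1$. ∎

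## D The critical schedule

Throughout this appendix, the bandit is noisy, the baseline is bounded, and $L_t=\lambda\log\log t$ for large $t$.

Let $\psi$ denote either $\log M$ or $M-1$. It is strictly convex with $\psi(0)=\psi'(0)=0$. The ratio $\psi(v)/v$ increases continuously from zero to a limit greater than $\Delta_j$. Its inverse $v_j$, which is $v_j^*$ or $v_j^{\rm mv}$, is therefore continuous on $[0,\Delta_j+\delta]$ for small $\delta$, with $v_j(0)=0$.

We build exponential potentials from strict inequalities in $\psi(v)=vz$, following the subsolution idea of large-deviation theory (Dupuis and Wang, 2007).

### D.1 A drift expansion

**Lemma 7.** *Let $\Phi$ be smooth and nondecreasing, with $\Phi'$ compactly supported. Write*

$$V_t=e^{L_t\Phi(z_t)},\qquad D_t=\frac{\mathbb E_tV_{t+1}-V_t}{\epsilon_tV_t},\qquad v=\Phi'(z_t),\qquad m=\frac{\mu_t(j)}{\epsilon_t}\ge1 .$$

*For large $t$, we have $V_{t+1}\le CV_t$ and $|D_t|\le C$. Moreover, with errors uniform over histories,*

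$$\begin{aligned}
D_t&\ge m\log M(v/m)-vz_t+o(1)&&\text{always},\\
D_t&=m(M(v/m)-1)-vz_t+o(1)&&\text{if }b_t(j)=r_j,\\
D_t&=m(e^{-vz_t/m}M(v/m)-1)+o(1)&&\text{if }b_t(j)=q_t(j).
\end{aligned}$$

*Proof.* We have $z_{t+1}=z_t+(Y_t-z_t)/(t+1)$, and $|Y_t|/t\le C/L_t\to0$. Let $\Phi'$ be supported in $[-a,a]$.

If $|z_t|>a+1$ and $t$ is large, then $v=0$ and $\Phi(z_{t+1})=\Phi(z_t)$. Otherwise $z_t$ is bounded, and we apply Taylor's formula. Since $\Phi$ is bounded and $L_{t+1}-L_t=O(1/t)$, both cases give

$$\log\frac{V_{t+1}}{V_t}=\epsilon_tv(Y_t-z_t)+e_t,\qquad |e_t|\le\frac{C(1+\epsilon_tY_t^2)}t .$$

By (6), all terms on the right are bounded, and $\mathbb E_t|e_t|\le C/t=o(\epsilon_t)$. The bounds in (6) also give $\mathbb E_te^{\epsilon_tvY_t}=1+O(\epsilon_t)$. Therefore

$$D_t=\frac{\mathbb E_te^{\epsilon_tvY_t}-1}{\epsilon_t}-vz_t+o(1).$$

This proves the boundedness claims, and Lemma 3 gives the first formula. For the other two, put $y=b_t(j)-r_j$. By (5),

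$$\mathbb E_te^{\epsilon_tvY_t}=e^{\epsilon_tvy}\Big[1+\epsilon_tm\big(e^{-vy/m}M(v/m)-1\big)\Big].$$

Expand with $y=0$ and with $y=z_t$. ∎

### D.2 Failure below the threshold

For part 1 of Theorem 3, take $\psi=\log M$ and any bounded baseline. For the failure in part 3, take $\psi=M-1$ and $b_t=r$. In either case, there are $j\ne1$ and $\delta>0$ with

$$\lambda\int_0^{\Delta_j+\delta}v_j(z)\,dz<1 .$$

We can therefore choose $\Phi$ as in Lemma 7 such that

- $\Phi'>v_j$ on $[0,\Delta_j+\delta]$, and $\Phi'>0$ on $[-1,0]$;
- $\Phi(\Delta_j+\delta)=0$, $\lambda\Phi(0)>-1$, and $\lambda\Phi(-1)\le-2$.

Then $\psi(\Phi'(z))-z\Phi'(z)>0$ on $[-1,\Delta_j+\delta]$. By compactness, there are $c>0$ and $\rho\in(0,1]$ such that

$$m\psi(\Phi'(z)/m)-z\Phi'(z)\ge2c$$

for all $z$ in this interval and all $m\in[1,1+\rho]$.

Let $\Gamma_t=\{z_t\le\Delta_j+\delta\}$. By (7), it holds eventually on $\mathcal E$. On $\Gamma_t$ and for large $t$, we have $V_t\le1$ and $V_{t+1}\le C$. If also $z_t\ge-1$ and $W_t\le\rho\epsilon_t$, Lemma 7 gives $D_t\ge c$. If $z_t<-1$, then $V_t\le(\log t)^{-2}$. Thus, on $\Gamma_t$ and for large $t$,

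$$\mathbb E_tV_{t+1}-V_t\ge c\epsilon_tV_t-\frac{C\epsilon_t}{(\log t)^2}-CW_t\mathbf 1\{W_t>\rho\epsilon_t\}.$$

Both subtracted terms are summable on $\mathcal E$, the second by Lemma 4. Apply Lemma 1 to $V_t$ truncated at a sufficiently large constant. It gives $\sum\epsilon_tV_t<\infty$ on $\mathcal E$.

However, $z_t\to0$ in probability by (6), and $\lambda\Phi(0)>-1$. Hence $\mathbb P(V_t\ge1/\log t)\to1$. Since $\sum_{t\ge2}\epsilon_t/\log t=\infty$, Lemma 2 gives $\sum\epsilon_tV_t=\infty$ almost surely. Therefore $\mathbb P(\mathcal E)=0$, and Lemma 5 gives $\liminf\pi_t(1)=0$ almost surely. ∎

### D.3 Convergence above the threshold

Use $v_j=v_j^*$ for the running baseline and $v_j=v_j^{\rm mv}$ for the minimum-variance baseline. Choose $0<\delta<\min_j\Delta_j/3$ such that

$$\lambda\int_\delta^{\Delta_j-2\delta}v_j(z)\,dz>1\qquad\text{for every }j\ne1 .$$

Choose $\Phi_j$ as in Lemma 7 with

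$$0<\Phi_j'<v_j\ \text{ on }[\delta,\Delta_j-2\delta],\qquad \Phi_j(\Delta_j-2\delta)=0,\qquad \lambda\Phi_j(\delta)<-1 .$$

Let $z_t^j=q_t(j)-r_j$ and $V_t^j=e^{L_t\Phi_j(z_t^j)}$, and define

$$Z_t=\min\Big\{1,\ \frac{(q_t(1)-r_1)^2}{\delta^2}+\sum_{j\ne1}V_t^j\Big\}.$$

When $Z_t=1$, its drift is nonpositive. Suppose $Z_t<1$. Then $q_t(1)>r_1-\delta$ and $q_t(j)<r_1-2\delta$ for every $j\ne1$. Thus $\pi_t(j)\le e^{-\alpha\delta t}$. For large $t$, it follows that $\mu_t(1)\ge1/2$ and that $\mu_t(j)/\epsilon_t=1+o(1)$ uniformly. We bound the drift of each term.

- The quadratic term has drift at most $C/t^2$, because $g_t(1)$ is unbiased and now bounded.
- If $z_t^j\in[\delta,\Delta_j-2\delta]$, then $q_t(j)\in[0,1]$, so clipping is inactive. On this compact interval, $\psi(\Phi_j'(z))<z\Phi_j'(z)$. The second or third formula of Lemma 7, according to the baseline, shows that $V_t^j$ has nonpositive drift for large $t$.
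- If $z_t^j<\delta$, the drift of $V_t^j$ is at most $C\epsilon_t(\log t)^{\lambda\Phi_j(\delta)}$.

These bounds are deterministic and summable. By Robbins–Siegmund, $Z_t$ converges almost surely. Since $q_t\to r$ in probability, $Z_t\to0$ in probability, so its almost sure limit is zero. Eventually $Z_t<1$, and then $1-\pi_t(1)\le Ke^{-\alpha\delta t}$. This completes parts 2 and 3. ∎

### D.4 Comparing the thresholds

For $v>0$ we have $M(v)-1>\log M(v)$. Hence $v_j^{\rm mv}(z)<v_j^*(z)$ for $z>0$, and $\lambda^*<\lambda^{\rm mv}$.

Now take two Bernoulli arms with means $\frac12+\Delta$ and $\frac12$, where $0<\Delta<\frac12$. Then $M(v)=\cosh(v/2)$. Since $\cosh(v/2)-1\ge v^2/8$, we have $v_2^{\rm mv}(z)\le8z$, and so

$$\lambda^{\rm mv}\ge\frac1{4\Delta^2}\ge1 .$$

Since $\log\cosh(v/2)\le v^2/8$, the root $v=v_2^*(z)$ is at least $2$ when $z\ge1/4$. Its defining equation then gives

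$$v\big(\tfrac12-z\big)=\log\frac2{1+e^{-v}}\ge\frac12 .$$

Therefore, for $\Delta>1/4$,

$$\frac1{\lambda^*}\ge\int_{1/4}^{\Delta}\frac{dz}{1-2z},$$

which tends to infinity as $\Delta\uparrow1/2$. This proves part 4. ∎
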